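\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\st}{\mathrm{st}}
\newcommand{\ca}{\mathrm{ca}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Coded Joint Pushing and Caching under Independent Request Delays: Large-System Capacity Bounds and the Multicast Coding Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint Pushing and Caching (JPC) sends content over a rate-limited link into a finite receiver buffer before it is requested. This paper bounds the throughput of JPC over all coding schemes, linear or not, when a user requests each item at most once and the request delays are independent with arbitrary known distributions. For one user without request feedback, the large-system capacity lies between the value of an explicit linear program and twice that value. The lower bound is attained by letting the user keep syndromes of items that it has already consumed. With feedback, the large-system capacity equals the value of a second linear program. Feedback can be worth an unbounded factor, but it adds no capacity once the buffer is as large as the total link budget. For any number of users with different statistics who share a constant-rate link without feedback, coding raises each user's throughput by at most a logarithmic factor plus a logarithmic number of buffer loads. A logarithmic factor is shown to occur.
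\end{abstract}

\section{Introduction}

A Base Station (BS) can use idle spectrum to send content ahead of demand. The benefit depends on the rate of the pushing link, on the size of the receiver buffer, and on what is known about the time of each request. Chen and Poor \cite{CP16,CP17} combined these three ingredients in the JPC model. They designed policies for noncausal, statistical, and causal Request Delay Information (RDI), and observed a large gain from feeding requests back to the BS.

Their policies push and store whole items. Multicast versions were studied in \cite{Lu18}, and coded versions in \cite{Lu17,LuJSAC}. In \cite{Lu17}, the optimization over codes was found intractable and a suboptimal algorithm was given. Information-theoretic limits are known in neighboring settings. For a single cache that is filled once with independent files, uncoded storage is optimal \cite{WLG}. For many caches whose demands are revealed after placement, coding can gain a factor linear in the number of users \cite{MAN}, and online and asynchronous variants appear in \cite{Online,Async}. These limits do not cover a buffer that is refilled through a rate-limited link while requests arrive at random times. To our knowledge, the best coded throughput of JPC with general independent delays was not known even up to a constant factor.

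This paper asks for that throughput. The hard case is the one without feedback. The BS then does not know which items are still wanted. The user, however, can turn consumed items into side information, and this side information competes with useful content for buffer space. A converse must account for both uses of the buffer, on all time scales at once.

Our main result is Theorem \ref{th:st}. For one user with independent delays and no feedback, no code beats an explicit linear program in which the buffer and the link are doubled. A Reed--Solomon scheme attains the undoubled program in large systems. The capacity is thus determined within a factor of two in polynomial time. With noncausal or causal RDI we obtain exact answers (Theorems \ref{th:nc} and \ref{th:ca}), the latter again for large systems. Theorem \ref{th:mc} treats any number of users, each with its own independent delays, on a unit-rate link without feedback. With $L$ items, $K$ slots, and buffers of size $N$, the largest coding gain is of order $\log(\min\{K,L\}/N)$, apart from an additive start-up term. All of our upper bounds hold for every finite system.

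\section{System Model}

The BS holds items $W_1,\dots,W_L$, which are independent and uniform on $\{0,1\}^B$. Time is divided into slots $k=0,\dots,K-1$. The user requests item $i$ in slot $T_i$, or never if $T_i=\infty$. The $T_i$ are independent of each other and of the contents, and their distributions are known. Write
\[
q_{i,k}=\Pr\{T_i=k\},\quad G_{i,k}=\Pr\{T_i\ge k\},\quad \Delta_k=\{i:T_i=k\},\quad A_k=\{i:T_i\ge k\}.
\]
Information is measured in units of $B$ bits. Entropies are taken over the contents only, with the request times and any random seeds held fixed, and $\E$ averages over the latter. In converse proofs we condition on the seeds, so the policy is deterministic.

Let $Z_k$ be the buffer content at the start of slot $k$, with $Z_0$ empty. In slot $k$ the user obtains $W_{\Delta_k}$ from $Z_k$ and a separate on-demand link. Meanwhile the BS pushes $Y_k$, an arbitrary function of the items. The user then forms $Z_{k+1}$ as an arbitrary function of $(Z_k,Y_k,W_{\Delta_k})$. The constraints are
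\[
H(Y_k)\le c_k,\qquad H(Z_k)\le N,
\]
where $N>0$ and $\mathbf c=(c_k)$ is any nonnegative rate profile. As in \cite{CP16}, where $c_k=1$, the buffer limit applies between slots. The on-demand link must supply $H(W_{\Delta_k}|Z_k)$ units, so we define the throughput as the saving
\[
R=\E\sum_k I(W_{\Delta_k};Z_k).
\]
When the buffer holds whole items, this is the effective throughput of \cite{CP16}. Our achievability results count only fully decoded items.

With \emph{noncausal} RDI, the functions above may depend on all request times. Otherwise, the function giving $Z_{k+1}$ may depend on $\Delta_0,\dots,\Delta_k$. The function giving $Y_k$ may depend on $\Delta_0,\dots,\Delta_{k-1}$ under \emph{causal} RDI, and is fixed in advance under \emph{statistical} RDI. The statistical policy of \cite{CP16} also fixes the buffer schedule. We let the user react to its own requests, since this needs no feedback.

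The $n$-fold system has $n$ independent copies of each item and its request time, buffer size $nN$, and rates $n\mathbf c$. The \emph{large-system capacity} is $\limsup_{n\to\infty}\frac1n\sup R$, where the supremum is over $B$ and all policies. It is denoted by $C_\st$ under statistical RDI and by $C_\ca$ under causal RDI.

Two facts are used repeatedly. First, for $i\in A_k$ let
\[
h_{i,k}=I\big(W_i;Z_k,W_{\{j\in\Delta_k:\,j<i\}}\big)\in[0,1].
\]
Under statistical RDI, on the event $T_i\ge k$, this is a function of the other items' request times only. If $\bar h_{i,k}$ is the mean of that function, the chain rule gives
\begin{equation}\label{eq:R}
R=\E\sum_{i:T_i<\infty}h_{i,T_i}=\sum_{i,k}q_{i,k}\bar h_{i,k},\qquad \bar h_{i,0}=0.
\end{equation}
The second fact is the standard property of Edmonds' greedy vectors \cite{Edmonds}. For a vector $g$, write $g(S)=\sum_{i\in S}g_i$.

\begin{lemma}\label{lem:g}
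Let $Y$ be a function of the items, and let $f(S)=I(W_S;Y|W_P)$ for sets $S$ disjoint from $P$. Then $f$ is supermodular. Order the items outside $P$, and let $g_i$ be the increment of $f$ when $i$ is added to its predecessors. Then $0\le g_i\le1$ and $\sum_ig_i\le H(Y)$. Moreover $f(S)\le g(S)$ for all $S$, with equality for initial segments.
\end{lemma}
\begin{IEEEproof}
By independence, $f(S\cup\{i\})-f(S)=I(W_i;Y,W_{P\cup S})$. This lies in $[0,1]$ and grows with $S$. Sum the increments over the elements of $S$ in order.
\end{IEEEproof}

\section{Coded Pushing with Noncausal RDI}

In this section we show that coding does not help a single user whose requests are known. The construction is used again in Section \ref{sec:ca}.

\subsection{An Uncoded Shadow Policy}

The shadow of a coded policy stores a fraction $v_{k,i}$ of item $i$ at the start of slot $k$.

\begin{lemma}\label{lem:sh}
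For every coded policy and every realization of the requests, there are vectors $v_k\in[0,1]^{A_k}$ with $v_0=0$ such that
\[
v_k(A_k)\le N,\qquad \sum_{i\in A_{k+1}}(v_{k+1,i}-v_{k,i})^+\le c_k,\qquad \sum_kv_k(\Delta_k)\ge\sum_kI(W_{\Delta_k};Z_k).
\]
Under causal RDI, $v_k$ depends only on $\Delta_0,\dots,\Delta_{k-1}$.
\end{lemma}
\begin{IEEEproof}
Let $f_k(S)=I(W_S;Z_k)$, and let $\delta_k=\sum_{j<k}[v_j(\Delta_j)-f_j(\Delta_j)]$ be the lead of the shadow. We maintain $f_k(S)\le v_k(S)+\delta_k$ for all $S\subseteq A_k$. Taking $S=\Delta_k$ shows that $\delta_{k+1}\ge0$, which gives the last claimed inequality. For $S\subseteq A_{k+1}$,
\begin{equation}\label{eq:sh}
f_{k+1}(S)\le f_k(S\cup\Delta_k)-f_k(\Delta_k)+c_k\le v_k(S)+\delta_{k+1}+c_k.
\end{equation}
Call $v$ a cover if $f_{k+1}(S)\le v(S)+\delta_{k+1}$ for all $S\subseteq A_{k+1}$, and call $S$ tight if equality holds. By supermodularity, a union of tight sets is tight.

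Start from the all-ones vector, which is a cover. Lower each coordinate in turn as far as covering allows, but not below $v_{k,i}$. The coordinates that stay above $v_{k,i}$ lie in one tight set. By \eqref{eq:sh}, their total excess is at most $c_k$. Now make a second pass with lower limit zero, and call the result $v_{k+1}$. Its positive coordinates lie in one tight set $S$, so they sum to at most $f_{k+1}(S)\le N$. Only $f_0,\dots,f_{k+1}$ and $\Delta_0,\dots,\Delta_k$ have been used.
\end{IEEEproof}

\subsection{Throughput Analysis}

\begin{theorem}\label{th:nc}
For one user with noncausal RDI and integer $N$ and $c_k$, some whole-item policy is optimal among all coded policies.
\end{theorem}
\begin{IEEEproof}
Form a directed path with one node of capacity $N$ for each slot. Node $k+1$ can draw $c_k$ units from a source, and node $k$ can send $|\Delta_k|$ units to a sink. The data that the shadow delivers form a flow in this network. A maximum flow can be taken integral, and each of its unit paths schedules one whole item.
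\end{IEEEproof}

\section{Coded Pushing with Statistical RDI}

In this section the BS never learns of any request. For $0\le s\le a$, put
\[
\ell_i(s,a)=1-G_{i,s}+G_{i,a+1}=\Pr\{T_i\notin[s,a]\}.
\]
Let $V_\st(N,\mathbf c)$ be the value of the following program in nonnegative variables $y_{i,k}$ ($1\le k\le K-1$) and $u_{i,s,a}$ ($0\le s\le a\le K-2$), with $y_{i,0}=0$:
\begin{equation}\label{eq:LP}
\begin{aligned}
\max\quad&\textstyle\sum_{i,k}q_{i,k}y_{i,k}\\
\text{s.t.}\quad&\textstyle y_{i,k}\le1,\qquad y_{i,a+1}\le y_{i,a}+\sum_{s}u_{i,s,a},\\
&\textstyle\sum_{i,s}\ell_i(s,a)\,u_{i,s,a}\le c_a&&\text{(link)},\\
&\textstyle\sum_iG_{i,k}y_{i,k}+\sum_i\sum_{(s,a):\,s<k\le a}G_{i,a+1}u_{i,s,a}\le N&&\text{(buffer)}.
\end{aligned}
\end{equation}
Here $y_{i,k}$ is the cached fraction of the unrequested copies of item $i$. The variable $u_{i,s,a}$ is the fraction of copies pushed in slot $a$ with the help of side information collected since slot $s$. An earlier $s$ saves link rate and occupies the buffer for longer.

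\begin{theorem}\label{th:st}
Consider one user with independent request delays and statistical RDI. Let $\alpha,\kappa>1$ satisfy $1/\alpha+1/\kappa=1$. Every coded policy satisfies
\begin{equation}\label{eq:main}
R\le V_\st(\alpha N,\kappa\mathbf c),
\end{equation}
and the large-system capacity satisfies
\[
V_\st(N,\mathbf c)\le C_\st\le V_\st(2N,2\mathbf c)\le2V_\st(N,\mathbf c).
\]
If deleting the link constraints, or deleting the buffer constraints, leaves the value of \eqref{eq:LP} unchanged, then $C_\st=V_\st(N,\mathbf c)$.
\end{theorem}

Since there is no feedback, the same pushes serve any number of users with the same request statistics.

\subsection{Syndrome Policy}\label{sec:syn}

We prove that $C_\st\ge V_\st(N,\mathbf c)$. The scheme combines Wyner's syndrome coding \cite{Wyner} with Forney's method of removing erasures from a syndrome \cite{Forney}.

Multiply an optimal solution by $1-\epsilon$, and reduce $u$ until $\sum_su_{i,s,a}=(y_{i,a+1}-y_{i,a})^+$. Copy $\nu$ of item $i$ is \emph{due} in slot $k$ if $\nu\le ny_{i,k}$. The user aims to hold every due copy that is still unrequested. Split the copies that become due in slot $a+1$ into batches of size $nu_{i,s,a}+O(1)$, one for each $s$ with $u_{i,s,a}>0$. Ignore batches with $G_{i,a+1}=0$.

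Fix a batch and put
\[
d=\lceil nu_{i,s,a}G_{i,a+1}+n^{2/3}\rceil,\qquad e=\lceil nu_{i,s,a}(1-G_{i,s})+n^{2/3}\rceil.
\]
Take $2^B>n$, regard the contents $W_\nu$ as elements of $\mathrm{GF}(2^B)$, and label the copies by distinct nonzero field elements $\xi_\nu$. In slot $a$ the BS pushes the sums $\sum_\nu\xi_\nu^jW_\nu$ over the batch, for $0\le j<d+e$.

At the start of slot $s$ the user knows which copies it has requested so far, although it need not know their contents. Let $\Pi$ be the monic polynomial whose roots are their labels. From then on the user maintains $d$ registers
\[
\sum_{\nu\text{ requested in slot $s$ or later}}\Pi(\xi_\nu)\,\xi_\nu^j\,W_\nu,\qquad 0\le j<d.
\]
They occupy $d$ units of $Z_k$ for $s<k\le a$. If $\deg\Pi\le e$, the push determines the same $d$ sums taken over the whole batch. Copies requested before slot $s$ have coefficient zero in them. Subtracting the registers therefore leaves a Vandermonde system, with nonzero column multipliers, in the copies still unrequested after slot $a$. The user decodes these if there are at most $d$ of them, and keeps each until it is requested or ceases to be due.

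The number of batches is bounded independently of $n$. Slot $a$ carries at most $(1-\epsilon)nc_a+o(n)$ units, and nothing if $c_a=0$. By Chebyshev's inequality, with probability tending to one all batches decode and the buffer load stays below $(1-\epsilon)nN+o(n)$. If decoding fails or the buffer would overflow, the user empties it and stops. The throughput is at least $(1-\epsilon)nV_\st(N,\mathbf c)-o(n)$. Let $\epsilon\to0$.

\subsection{Throughput Analysis}

We now prove \eqref{eq:main}. The dual of \eqref{eq:LP} selects a continuum of cuts in time. Each cut is charged one buffer load, and all cuts together are charged once for each push.

By duality there are nonnegative $\lambda_a,\beta_k,\gamma_{i,k},m_{i,a}$, with $m_{i,K-1}=0$, such that
\begin{gather}
V_\st(\alpha N,\kappa\mathbf c)=\textstyle\sum_{i,k}\gamma_{i,k}+\alpha N\sum_k\beta_k+\kappa\sum_a\lambda_ac_a,\label{eq:D0}\\
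q_{i,k}+m_{i,k}\le m_{i,k-1}+G_{i,k}\beta_k+\gamma_{i,k}\qquad(1\le k\le K-1),\label{eq:D1}\\
m_{i,a}\le\lambda_a\ell_i(s,a)+G_{i,a+1}\textstyle\sum_{k=s+1}^a\beta_k\qquad(0\le s\le a\le K-2).\label{eq:D2}
\end{gather}
Replacing each $m_{i,a}$ by $\min\{m_{i,a},G_{i,a+1}\}$ preserves these relations, because $q_{i,k}+G_{i,k+1}=G_{i,k}$. We may thus write $m_{i,a}=G_{i,a+1}\mu_{i,a}$ with $0\le\mu_{i,a}\le1$ and $\mu_{i,K-1}=0$.

Let $b_0=0$ and $b_k=\alpha(\beta_1+\dots+\beta_k)$. A \emph{cut} is a number $x\in(-1,b_{K-1}]$, and its starting slot is $t(x)=\min\{t:b_t\ge x\}$. Put
\[
\rho_i(t,a)=G_{i,a+1}/\ell_i(t,a),
\]
with $0/0=0$. This is nonincreasing in $t$. The \emph{expiry} $\sigma_i(x)$ of item $i$ is the first slot $a\in[t(x),K-2]$ with
\begin{equation}\label{eq:exp}
(b_a-x)\,\rho_i(t(x),a)>\kappa\lambda_a,
\end{equation}
or $K-1$ if there is none. It is nondecreasing in $x$.

\emph{Step 1: Distributing the throughput over the cuts.}
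Define
\[
F_{i,k}=\max_{a\le k}(b_a-\mu_{i,a})\in[-1,b_k],\qquad \phi_i(x)=\min\{k:F_{i,k}\ge x\}.
\]
The minimum exists because $F_{i,K-1}=b_{K-1}$. We claim that
\begin{equation}\label{eq:ord}
t(x)\le\phi_i(x)\le\sigma_i(x).
\end{equation}
The first inequality follows from $F_{i,k}\le b_k$. For the second, let $t=t(x)\le a<\phi_i(x)$. Then $b_a-x<\mu_{i,a}$ and $b_t\ge x$, so \eqref{eq:D2} with $s=t$ gives
\[
G_{i,a+1}(b_a-x)\le\lambda_a\ell_i(t,a)+G_{i,a+1}(b_a-x)/\alpha.
\]
Since $1-1/\alpha=1/\kappa$, condition \eqref{eq:exp} fails at $a$, as required.

Next we show that
\begin{equation}\label{eq:S1}
R\le\sum_{i,k}\gamma_{i,k}+\int_{-1}^{b_{K-1}}\E\sum_{i\in A_{t(x)}}h_{i,\min\{T_i,\phi_i(x)\}}\dd x.
\end{equation}
Fix $i$, drop it from the notation, and let $k\ge1$. Slot $k$ is selected by the cuts in $(F_{k-1},F_k]$ when $T\ge k$, and by the cuts in $(F_k,b_k]$ when $T=k$. With $m'_k=G_{k+1}(b_k-F_k)$, the coefficient of $\bar h_k$ in the integral is therefore
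\[
w_k=G_k(F_k-F_{k-1})+q_k(b_k-F_k)=\alpha G_k\beta_k+m'_{k-1}-m'_k.
\]
Put $d_k=m_k-m'_k$, so that $d_k\ge0$ and $d_0=0$. By \eqref{eq:D1},
\[
q_k-w_k\le\gamma_k+d_{k-1}-d_k.
\]
The right side is nonnegative. This is clear if $d_k=0$. If $d_k>0$, then $F_k=F_{k-1}$ and $b_k-F_k<\mu_k\le1$, so $w_k\le q_k$. Since $0\le\bar h_k\le1$, the right side also bounds $(q_k-w_k)\bar h_k$. Summing over $k$ and $i$ and using \eqref{eq:R} proves \eqref{eq:S1}.

\emph{Step 2: Charging one buffer load to each cut.}
Fix $x$ and let $t=t(x)$. We disclose all items in the following order. For $k=t,\dots,K-1$:
\begin{enumerate}
\item test the undisclosed items by increasing index, and disclose those with $T_i=k$;
\item disclose the remaining items with $\sigma_i(x)=k$ by decreasing $\rho_i(t,k)$, breaking ties by index.
\end{enumerate}
An item requested before slot $t$ thus stays undisclosed until it expires. Let $\tau_i$ be the slot in which $i$ is disclosed, and let $P_i$ be the set of items disclosed before it. Put
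\[
\psi_i=I(W_i;Y_{[t,\tau_i)},W_{P_i}).
\]
Take $i\in A_t$ and $k=\min\{T_i,\phi_i(x)\}$. By \eqref{eq:ord}, $t\le k\le\tau_i$. The set $P_i$ contains all items requested in $[t,k)$ and all items of smaller index in $\Delta_k$. These items and $Z_k$ are hence functions of $(Z_t,Y_{[t,\tau_i)},W_{P_i})$, and
\[
h_{i,k}\le\psi_i+I(W_i;Z_t|Y_{[t,\tau_i)},W_{P_i}).
\]
The conditioning grows along the order, so the last terms sum to at most $H(Z_t)$. This is zero for $x\le0$ and at most $N$ otherwise. With $\Psi(x)=\E\sum_{i\in A_t}\psi_i$, inequality \eqref{eq:S1} yields
\begin{equation}\label{eq:S2}
R\le\sum_{i,k}\gamma_{i,k}+\alpha N\sum_k\beta_k+\int_{-1}^{b_{K-1}}\Psi(x)\dd x.
\end{equation}

\emph{Step 3: Charging $\Psi(x)$ to individual pushes.}
Consider an observer who sees only which items are disclosed, and when. At any moment let $P$ be the disclosed set, let $Y$ collect the pushes completed since the start of slot $t$, and let $f(S)=I(W_S;Y|W_P)$. Because there is no feedback, the observer knows $f$.

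Give each undisclosed item a weight $r_i$, the observer's conditional probability that $i\in A_t$. After the tests of slot $k$, independence gives $r_i=\rho_i(t,k)$. Let $S_\eta$ be the set of undisclosed items with $r_i>\eta$. Our potential is the Lov\'asz extension \cite{Lovasz}
\[
\Phi=\int_0^1f(S_\eta)\dd\eta=\sum_ir_ig_i,
\]
where $g$ is the greedy vector for the order of decreasing weight. It starts and ends at zero, and changes in three ways.

\emph{A test of item $i$.} If $i$ is disclosed, then $\psi_i=f(\{i\})$ is counted. Its sum with the new potential is $\int_0^1f(S_\eta\cup\{i\})\dd\eta$, which is the old integral with $r_i$ replaced by $r_i'=1$. If $i$ is not disclosed, then $r_i$ is replaced by an updated probability $r_i'$. By Lemma \ref{lem:g}, in both cases the result is at most $\Phi+(r_i'-r_i)g_i$. The conditional mean of $r_i'$ is $r_i$. Hence the expected count is at most the expected drop in $\Phi$.

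\emph{An expiry phase.} By \eqref{eq:exp}, the expiring items form an initial segment of the order of decreasing weight. Each has $\psi_i=g_i$ and is counted with probability $r_i$. The other $g_j$ do not change. Hence the expected count equals the drop in $\Phi$.

\emph{The push $Y_a$.} At the end of slot $a$, let
\[
P(x)=\{i:t(x)\le T_i\le a\ \text{ or }\ \sigma_i(x)\le a\},\qquad \Omega_x=(Y_{[t(x),a)},W_{P(x)}).
\]
The potential rises by
\[
\Theta_a(x)=\int_0^1I(W_{S_\eta(x)};Y_a|\Omega_x)\dd\eta,\qquad S_\eta(x)=\{i\notin P(x):\rho_i(t(x),a)>\eta\}.
\]
Adding all changes gives
\begin{equation}\label{eq:S3}
\Psi(x)\le\sum_{a=t(x)}^{K-2}\E\,\Theta_a(x).
\end{equation}

\emph{Step 4: Sharing each push among the cuts.}
Fix $a$ and a realization of the requests. We show that
\begin{equation}\label{eq:S4}
\int_{-1}^{b_a}\Theta_a(x)\dd x\le\kappa\lambda_ac_a.
\end{equation}
This step is in the spirit of the sliding-window entropy inequality of \cite{JML}. If $\lambda_a=0$, then $S_\eta(x)$ is empty for $x<b_a$ by \eqref{eq:exp}, so assume $\lambda_a>0$.

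Let $\chi(x)=H(Y_a|\Omega_x)$ for $-1<x\le b_a$, and let $\chi(x)=0$ for $x\le-1$. Decreasing $x$ enlarges both parts of $\Omega_x$. Thus $\chi$ is nondecreasing, with values in $[0,c_a]$.

For $\eta>0$ put $x_\eta=b_a-\kappa\lambda_a/\eta$. If $\rho_i(t(x),a)>\eta$, then \eqref{eq:exp} holds for item $i$ in slot $a$ at every cut $x'\le\min\{x,x_\eta\}$. Hence $S_\eta(x)$ is empty when $x\le x_\eta$, and is contained in $P(x_\eta)$ when $-1<x_\eta<x$. In all cases, including $x_\eta\le-1$,
\[
I(W_{S_\eta(x)};Y_a|\Omega_x)\le(\chi(x)-\chi(x_\eta))^+=\int_0^{c_a}\mathbf 1\{\chi(x_\eta)\le z<\chi(x)\}\dd z.
\]
For fixed $z$, let $x^*=\sup\{x\le b_a:\chi(x)\le z\}$. The indicator vanishes unless $x_\eta\le x^*\le x$. This confines $x$ to an interval of length $b_a-x^*$, and forces $\eta(b_a-x^*)\le\kappa\lambda_a$. The set of such pairs $(x,\eta)$ has area at most $\kappa\lambda_a$. Integrating over $z$ proves \eqref{eq:S4}.

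Since $t(x)\le a$ is equivalent to $x\le b_a$, relations \eqref{eq:S2}, \eqref{eq:S3}, \eqref{eq:S4}, and \eqref{eq:D0} prove \eqref{eq:main}.

Averaging over copies shows that the program of the $n$-fold system has $n$ times the value of \eqref{eq:LP}. Hence $C_\st\le V_\st(\alpha N,\kappa\mathbf c)$. Scaling down a feasible solution gives $V_\st(2N,2\mathbf c)\le2V_\st(N,\mathbf c)$, and also
\[
V_\st(\alpha N,\kappa\mathbf c)\le\min\{\alpha V_\st(N,\infty),\ \kappa V_\st(\infty,\mathbf c)\}.
\]
Letting $\alpha\to1$ or $\kappa\to1$ proves the last claim of Theorem \ref{th:st}. \hfill$\blacksquare$

\section{Coded Pushing with Causal RDI}\label{sec:ca}

In this section the BS learns $\Delta_k$ at the end of slot $k$. Let $V_\ca(N,\mathbf c)$ be the value of the following program in nonnegative variables, with $y_{i,0}=0$:
\begin{equation}\label{eq:LPc}
\begin{aligned}
\max\quad&\textstyle\sum_{i,k}q_{i,k}y_{i,k}\\
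\text{s.t.}\quad&y_{i,k}\le1,\qquad y_{i,a+1}\le y_{i,a}+u_{i,a},\\
&\textstyle\sum_iG_{i,a+1}u_{i,a}\le c_a,\qquad\sum_iG_{i,k}y_{i,k}\le N.
\end{aligned}
\end{equation}
Relaxations of this kind are standard in stochastic control \cite{Whittle}. The point here is that this one bounds all codes.

\begin{theorem}\label{th:ca}
For one user with independent request delays and causal RDI, every coded policy has $R\le V_\ca(N,\mathbf c)$, and $C_\ca=V_\ca(N,\mathbf c)$. If $N\ge\sum_kc_k$, then $C_\st=C_\ca$.
\end{theorem}

\subsection{Optimal Policy}

Use the scheme of Section \ref{sec:syn} with $s=a$ for every batch, so that no register is carried between slots. The BS now knows $\Pi$, and pushes only the $d$ sums $\sum_\nu\Pi(\xi_\nu)\xi_\nu^jW_\nu$. The link and buffer loads are those of \eqref{eq:LPc}. The same analysis gives $C_\ca\ge V_\ca$.

\subsection{Throughput Analysis}

Given a coded policy, take its shadow from Lemma \ref{lem:sh} and put
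\[
y_{i,k}=\E[v_{k,i}\mid T_i\ge k],\qquad u_{i,a}=\E[(v_{a+1,i}-v_{a,i})^+\mid T_i>a],
\]
with value zero when the condition has probability zero. Given $T_i\ge k$, the fraction $v_{k,i}$ is independent of $T_i$. Taking expectations in Lemma \ref{lem:sh} shows that $(y,u)$ is feasible for \eqref{eq:LPc} with objective at least $R$. Applying this to the $n$-fold system gives $C_\ca\le V_\ca$.

Now let $N\ge\sum_kc_k$, and use any solution of \eqref{eq:LPc} in \eqref{eq:LP} with $s=0$ throughout. The link constraints agree, since $\ell_i(0,a)=G_{i,a+1}$. The buffer load is at most $\sum_{i,a}G_{i,a+1}u_{i,a}\le N$. Therefore $V_\ca\le V_\st\le C_\st\le C_\ca=V_\ca$, which completes the proof of Theorem \ref{th:ca}. \hfill$\blacksquare$

The following example shows that coding and feedback can each gain an unbounded factor. Let $c_k=1$ and $K=M+2$, and take $M$ groups of $M$ items. An item of group $j$ is requested in slot $0$ with probability $1-1/M$, and in slot $j+1$ otherwise. Let $N$ be an integer with $1\le N\le M$.
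\begin{itemize}
\item Without coding or feedback, each pushed unit is useful with probability at most $1/M$. The normalized throughput is at most $(M+1)/M\le2$.
\item With coding alone, $N\le C_\st\le2N+4$. For the lower bound, serve each group $j\le N$ with $(s,a)=(0,j)$. For the upper bound, the objective of \eqref{eq:LP} is at most $\sum G_{i,a+1}u_{i,s,a}$. The terms with $s=0<a$ total at most $N$, by the buffer constraint at $k=1$. Those with $a=0$ total at most $1$. Those with $s\ge1$ also total at most $1$, because then $G_{i,a+1}\le\ell_i(s,a)/M$.
\item With feedback, $C_\ca=M$. Serving group $j$ in slot $j$ captures all requests after slot $0$.
\end{itemize}

\section{Multicast Pushing to Heterogeneous Users}

In this section any number of users hear the same pushes, and $c_k=1$. Each user has its own buffer of integer size $N\le\min\{K,L\}$ and its own independent request delays. The distributions may differ between users. Let $J=\lceil\log_2(\min\{K,L\}/N)\rceil$.

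\begin{theorem}\label{th:mc}
(a) For every coded policy with statistical or noncausal RDI, there is a randomized whole-item policy with the same RDI such that, for every user, the coded throughput $R$ and the whole-item throughput $R'$ satisfy
\[
R\le(J+1)(38R'+2N).
\]
(b) For all $N\ge1$ and $m\ge2$, there is a network with deterministic requests and $J=2m+1$ in which a coded policy gives every user throughput $m2^mN$, while every uncoded policy gives at most $5\cdot2^mN$ per user on average.
\end{theorem}

It suffices to prove (a) for statistical RDI. The noncausal case follows by fixing the requests, since deterministic delays are independent.

\subsection{Whole-Item Policy}

At level $j=0,\dots,J$, divide time into consecutive blocks of length $n_j=2^jN$, padding with idle slots if needed. For a block $D$ of level $j<J$, let $Q'$ contain each item independently with probability $3/4$. Let $g^{Q'}$ be the greedy vector of $S\mapsto I(W_S;Y_D|W_{Q'})$ in index order, extended by zero on $Q'$, and put $\omega^D=\E g^{Q'}$. At level $J$ put $\omega_i^D=1$.

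Every block other than the first of its level satisfies $0\le\omega_i^D\le1$ and $\sum_i\omega_i^D\le n_j$. This follows from Lemma \ref{lem:g} for $j<J$. At level $J$, a second block exists only if $n_J\ge L$.

The policy chooses a level and a parity uniformly at random. It serves every block $D=[t,t+n_j)$ with $t>0$ that has this level and an index of this parity. In each slot of the preceding block, the BS independently pushes item $i$ with probability $\omega_i^D/n_j$, and is idle with the remaining probability. A user starts that preceding block with an empty buffer. It keeps the unrequested items that it receives, and on overflow discards one with the smallest
\[
p_i=\Pr\{T_i\in D\mid T_i\ge t\}.
\]
It then holds its buffer throughout $D$.

\subsection{Throughput Analysis}

Fix a user. We divide its coded throughput among the blocks, much as the information-transfer method does for data structures \cite{PD}.

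Let $Q$ contain each item independently with probability $1/2$, independently of the requests. Let slot $k$ lie in the level-$j$ block $D$ that starts at $t$, and let $i\in A_k$. Let $E^j_{i,k}$ consist of the items requested in $[t,k)$ and the items of smaller index in $\Delta_k$. Put
\[
\psi^j_{i,k}=I\big(W_i;Y_D,W_{(E^j_{i,k}\cup Q)\setminus\{i\}}\big)\quad(j<J),\qquad\psi^J_{i,k}=1.
\]
Omitting the subscripts, define $e^{-1}=h$, $e^j=(h-\psi^j)^+$, and $z^j=\min\{\psi^j,e^{j-1}\}$. Then $e^J=0$ and $e^{j-1}-e^j\le z^j$, so
\begin{equation}\label{eq:split}
h_{i,k}\le\sum_{j=0}^Jz^j_{i,k}.
\end{equation}
On the event $T_i\ge k$, all these quantities depend only on the other items' request times and memberships in $Q$.

\begin{lemma}\label{lem:mem}
Let $D$ have level $j$. Take any set of items with slots $\tau_i\in D$ such that $\tau_i\le T_i$, and $\tau_i=T_i$ unless $i\in Q$. Then $\sum_iz^j_{i,\tau_i}\le2N$.
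\end{lemma}
\begin{IEEEproof}
Suppose $j\ge1$, and let $D'$ be a half of $D$ that starts at $t'$. Order the chosen items with $\tau_i\in D'$ by $(\tau_i,i)$. Let $P_i$ be the union of $E^{j-1}_{i,\tau_i}$ and the predecessors of $i$. These sets increase along the order, and $P_i\subseteq(E^{j-1}_{i,\tau_i}\cup Q)\setminus\{i\}$. As in Step 2,
\[
h_{i,\tau_i}\le I(W_i;Z_{t'},Y_{D'},W_{P_i})\le\psi^{j-1}_{i,\tau_i}+I(W_i;Z_{t'}|Y_{D'},W_{P_i}).
\]
The $e^{j-1}_{i,\tau_i}$ in each half therefore sum to at most $H(Z_{t'})\le N$. For $j=0$, the same ordering on $D=[t,t+N)$ gives $\sum_ih_{i,\tau_i}\le H(Z_t,Y_D)\le2N$.
\end{IEEEproof}

Fix a level-$j$ block $D$ starting at $t>0$, and condition on the user's requests before $t$. Put
\[
\Gamma_D=\E\sum_{i:T_i\in D}z^j_{i,T_i},\qquad M(\eta)=\sum_{i\in A_t:\,p_i>\eta}\omega_i^D,\qquad\Lambda_D=\int_0^1\min\{N,M(\eta)\}\dd\eta.
\]

\begin{lemma}\label{lem:blk}
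$\Gamma_D\le12\Lambda_D$.
\end{lemma}
\begin{IEEEproof}
Let $\theta$ be the least $\eta\ge0$ with $M(\eta)\le N$. Call $i\in A_t$ hot if $p_i>\theta$, and cold otherwise. Since $\Lambda_D=N\theta+\int_\theta^1M$, both $N\theta$ and $\sum_{\text{hot}}p_i\omega_i^D$ are at most $\Lambda_D$. If $\theta\ge1/2$, Lemma \ref{lem:mem} gives $\Gamma_D\le2N\le4\Lambda_D$. Assume now that $\theta<1/2$.

\emph{Cold items.} These contribute nothing if $\theta=0$. Otherwise let $\pi_{i,k}=\Pr\{T_i=k\mid T_i\ge t\}$. Give each cold item of $Q$ an independent fictitious request slot $\tau_i$, equal to $k\in D$ with probability $\pi_{i,k}/\theta$ and undefined with the remaining probability. Apply Lemma \ref{lem:mem} to the items with $\tau_i\le T_i$. The pair $(i,k)$ is selected with probability at least $\pi_{i,k}/(4\theta)$. Conditioning on its selection gives $z^j_{i,k}$ the same mean as conditioning on $T_i=k$. Hence the cold items contribute at most $8N\theta$ to $\Gamma_D$.

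\emph{Hot items.} For $j=J$ these contribute at most $\sum_{\text{hot}}p_i\omega^D_i$. Let $j<J$. A cold item lies in $Q$ or is requested in $D$ with probability at most $3/4$. We can therefore couple $Q'$, item by item, so that it contains $Q$ and every cold item requested in $D$, while remaining independent of the hot request times. Let $S$ be the set of hot items requested in $D$. For a hot item, the event $i\notin Q'$ is independent of $T_i$ and of all variables attached to other items. Thus
\[
\E\sum_{i\in S}\psi^j_{i,T_i}=4\E\sum_{i\in S\setminus Q'}\psi^j_{i,T_i}\le4\E\,I(W_{S\setminus Q'};Y_D|W_{Q'})\le4\E\,g^{Q'}(S)=4\sum_{\text{hot}}p_i\omega_i^D.
\]
The first inequality is the chain rule in request order, and the second is Lemma \ref{lem:g}. The two contributions total at most $12\Lambda_D$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:mc}(a)]
Suppose that $D$ is served. Let $X_\eta$ count the distinct items of $\{i\in A_t:p_i>\eta\}$ pushed in the preceding block. When the running count is $X$, the next slot raises it with probability at least $(M(\eta)-X)/n_j$. Each slot therefore takes the mean of $\min\{N,M(\eta)\}-\min\{N,X\}$ to at most $1-1/n_j$ times its previous value. It follows that
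\[
\E\min\{N,X_\eta\}\ge(1-1/\mathrm e)\min\{N,M(\eta)\}.
\]
Let $U$ be the number of requests served from the buffer during the preceding block. Let $N_\eta$ be the number of buffered items with $p_i>\eta$ at time $t$. If no unrequested item with $p_i>\eta$ was discarded, then $N_\eta=X_\eta$. Otherwise the buffer held $N$ such items just after the last such discard, and each was later read or is still present. In both cases $U+N_\eta\ge\min\{N,X_\eta\}$.

The two blocks together thus yield expected throughput $\E[U+\int_0^1N_\eta\dd\eta]\ge(1-1/\mathrm e)\E\Lambda_D$. The served pairs of blocks are disjoint, and $D$ is served with probability $1/(2J+2)$. By Lemma \ref{lem:mem}, the first block of each level accounts for at most $2N$ of the coded throughput. Now \eqref{eq:R}, \eqref{eq:split}, and Lemma \ref{lem:blk} give
\[
R\le2N(J+1)+12\sum_{D\text{ not first}}\E\Lambda_D\le2N(J+1)+\frac{24(J+1)}{1-1/\mathrm e}R',
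\]
and $24/(1-1/\mathrm e)<38$.
\end{IEEEproof}

\subsection{A Network with Logarithmic Coding Gain}

\begin{IEEEproof}[Proof of Theorem \ref{th:mc}(b)]
The network runs for $2^m$ identical rounds, each with fresh items. A round has frames $0,\dots,2^{m+1}-1$, each of $N$ slots. Frame $b$ owns a group of $m$ bundles, each of $N$ items. Thus $K=2^{2m+1}N$ and $L=mK$.

There is a user $(o,r)$ for each $0\le o<2^m$ and $1\le r\le m$. Put $t_j=o+2^j-1$. For $j=1,\dots,m$, this user requests the whole group of frame $t_j$. It requests bundle $r$ in the first slot of frame $t_j$, and the other $m-1$ bundles in the first slot of frame $t_{j-1}$.

In frame $b-1$, the coded policy pushes the XOR of the bundles of frame $b$. For each $j$, the user stores the XOR of the $m-1$ early bundles and uses the push to convert it into bundle $r$. It gains $mN$ per round.

Under an uncoded policy, a user gains at most $N$ in a round from data pushed before its frame $o$. Consider a push in frame $f$ of data from bundle $r$ of frame $b$, and count the users with $o\le f$ that it can help. At most $m$ of them have second index $r$, one for each $j$. Any other one needs $b=t_j$ and $o\le f<t_{j-1}$, that is, $2^{j-1}<b-f<2^j$. This determines $j$ and $o$, so there are at most $m-1$ such users. A round therefore yields at most $m2^mN+2m\cdot2^{m+1}N$ in total, which is $5N$ per user.
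\end{IEEEproof}

\section{Conclusion}

For one user with independent request delays, we have found the large-system capacity of JPC exactly with feedback and within a factor of two without it. Buffer space spent on syndromes of consumed items can take the place of feedback, and program \eqref{eq:LP} gives the terms of this exchange. For heterogeneous users on a constant-rate link without feedback, the largest coding gain is logarithmic, apart from a start-up term. We have not determined the exact capacity without feedback, and we do not claim that the factor two is tight. Correlated request delays and multicast pushing with causal feedback also remain open.

\end{document}
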